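\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{mathpazo}
\usepackage[margin=2.2cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\zer}{\operatorname{zer}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\dist}{\operatorname{d}}
\newcommand{\J}{\operatorname{J}}
\newcommand{\Rea}{\operatorname{Re}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\innp}[1]{\langle#1\rangle}
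\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Sharp Stability Bounds for the Limit of\\ Krasnosel'ski\v{\i}-Mann Iterations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We determine how far the limit of a Krasnosel'ski\v{\i}-Mann iteration, or of a generalized proximal point algorithm, can move when its parameters are perturbed. Start from constant parameters in the interior of their range, and change them at every step by a small relative amount at most $\eps$. The worst displacement of the limit has order $\sqrt{\eps}$ times the initial distance to the solution set, already in $\mathbb{R}^3$. For convex minimization, including gradient descent, the sharp dimension-free order is $\eps\sqrt{\log(1/\eps)}$. For a single operator on $\ell^2$, the limit can be a nowhere differentiable function of the parameter and trace a curve of Hausdorff dimension two, which is the largest possible. If arbitrary relaxation sequences are admitted, then the $\ell^1$ estimate behind Ouyang's stability theorem is optimal up to a constant factor.
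\end{abstract}

{\small
\noindent{\bfseries 2020 Mathematics Subject Classification:} Primary 47J25, 47H05, 65J15; Secondary 47H09, 90C25, 90C31.

\noindent{\bfseries Keywords:} Krasnosel'ski\v{\i}-Mann iterations, generalized proximal point algorithms, stability of the limit, modulus of continuity, lower bounds, gradient descent
}

\section{Introduction}

In what follows,
\begin{align*}
\text{$A:\mathcal{H}\to2^{\mathcal{H}}$ is maximally monotone on a real Hilbert space $\mathcal{H}$, and $\zer A\neq\varnothing$.}
\end{align*}
We fix $x_0\in\mathcal{H}$ and put $d_0:=\dist(x_0,\zer A)$. Given $\lambda_k\in[0,2]$ and $c_k>0$, the \emph{generalized proximal point algorithm} is
\begin{align}\label{eq:GPPA}
(\forall k\in\mathbb{N})\quad x_{k+1}=(1-\lambda_k)x_k+\lambda_k\J_{c_kA}x_k,
\qquad\text{where }\J_{cA}:=(\Id+cA)^{-1}.
\end{align}
It contains three classical methods (see \cite{BC2017}).
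\begin{enumerate}
\item For $c_k\equiv1$, it is the \emph{Krasnosel'ski\v{\i}-Mann iteration} of $T=2\J_A-\Id$ with parameters $\lambda_k/2$. Every nonexpansive $T:\mathcal{H}\to\mathcal{H}$ with a fixed point arises in this way.
\item For $\lambda_k\equiv1$, it is the \emph{proximal point algorithm}.
\item For $c_k\equiv1$ and $A=\partial f$, it is \emph{gradient descent} with step sizes $\lambda_k$ on the Moreau envelope of $f$. Every convex function with a $1$-Lipschitz gradient is such an envelope.
\end{enumerate}
When \eqref{eq:GPPA} converges weakly, we denote its limit by $L((\lambda_k),(c_k))$, writing a number in place of a constant sequence.

Building on Br\'ezis and Lions \cite{BrezisLions1978}, Lemaire \cite{Lemaire1996}, and Liang, Fadili and Peyr\'e \cite{LFP2016}, Ouyang \cite{Ouyang2022} studied the stability of such methods by treating a change of the iteration mapping as a summable error. In particular, \cite[Theorem~5.7]{Ouyang2022} replaces a constant $c$ by a sequence with $\sum_k\abs{c_k/c-1}<\infty$. Its proof rests on
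\begin{align}\label{eq:resolvent}
\norm{\J_{c_kA}x-\J_{cA}x}\leq\abs{c_k/c-1}\,\norm{x-\J_{cA}x}\leq\abs{c_k/c-1}\dist(x,\zer A).
\end{align}
Since the iteration mappings are nonexpansive and fix $\zer A$, adding up these errors gives
\begin{align}\label{eq:l1}
\norm{L((\lambda_k),(c_k))-L((\lambda_k),c)}\leq2d_0\min\Big\{1,\sum_{k\in\mathbb{N}}\abs{c_k/c-1}\Big\}
\end{align}
whenever both limits exist. This estimate is trivial for the simplest perturbation of all, in which a constant parameter is replaced by a nearby constant. The standard comparison estimates do not cover that case either. Kobayashi's inequality \cite{Kobayashi1975} and its analogue for explicit steps (see \cite[Section~2]{PeypouquetSorin2010}) then give bounds that grow with the number of iterations. The time-uniform estimates of Nochetto, Savar\'e and Verdi \cite{NSV2000} compare proximal iterates with the continuous flow. They become small with the step size, not with the difference of two step sizes.

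\emph{Our aim is to find out how far \eqref{eq:l1} can be improved: whether uniformly small changes of the parameters move the limit only a little, and at what exact rate.}

We obtain the following answers. In R1--R3, the reference parameters $\lambda\in\left]0,2\right[$ and $c>0$ are constant, $\eps$ is a small bound on the relative change of the parameters at each step, and constants may depend on $\lambda$.
\begin{itemize}
\item[\textbf{R1:}] The limit moves by $O(d_0\sqrt{\eps})$ (Corollary~\ref{cor:upper}), and this order is attained in $\mathbb{R}^3$ (Theorem~\ref{thm:R3}). If $c=1$ and $x_0$ lies in a ball of metric subregularity with a large constant $\kappa$, the sharp order is $d_0\min\{\kappa\eps,\sqrt{\eps}\}$.
\item[\textbf{R2:}] Let $\Phi$ be nonnegative and nondecreasing. There is a single problem for which every small change $t$ of one parameter, anywhere in a given compact rectangle, moves the limit by at least $\Phi(t)$ if and only if $\sum_n\Phi(1/n)^2<\infty$ (Theorem~\ref{thm:exact}). The curve of limits can therefore be nowhere differentiable and have Hausdorff dimension two (Corollary~\ref{cor:dimension}).
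\item[\textbf{R3:}] For $A=\partial f$, the sharp dimension-free order is $d_0\,\eps\sqrt{\log(1/\eps)}$ (Corollary~\ref{cor:upper} and Theorem~\ref{thm:convex}).
\item[\textbf{R4:}] As a bound valid for all relaxation sequences admitted in \cite[Theorem~5.7]{Ouyang2022}, the estimate \eqref{eq:l1} is sharp up to an absolute constant for every sequence $c_k\to c$ in $[c/2,2c]$ (Theorem~\ref{thm:l1}).
\end{itemize}
We are not aware of earlier upper or lower bounds of the kinds in R1--R3.

Section~\ref{sec:aux} collects residual estimates. Section~\ref{sec:upper} proves the upper bounds. The examples are constructed in Section~\ref{sec:lower} for monotone operators and in Section~\ref{sec:convex} for convex functions. Section~\ref{sec:conclusion} lists remaining questions.

As for notation, $\mathbb{N}=\{0,1,\ldots\}$, $t_+=\max\{t,0\}$, and $B[x;\delta]$ is a closed ball. We regard $\mathbb{C}$ as the Euclidean plane. Whenever we write $\partial f$, the function $f$ is proper, convex and lower semicontinuous. The letters $b$ and $C$ denote positive constants that may change from line to line, and $s\asymp t$ means $bt\leq s\leq Ct$. Unless stated otherwise, these constants depend only on $\lambda$. In Sections~\ref{sec:aux} and~\ref{sec:upper} they are uniform for $\lambda$ in compact subsets of $\left]0,2\right[$. Replacing $A$ by $cA$, we may always normalize $c=1$.

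\section{Auxiliary Results}\label{sec:aux}

The following theorem guarantees that all limits considered below exist.

\begin{fact}{\rm\cite[Theorem~3]{EcksteinBertsekas1992}}\label{fact:EB}
If $\inf_kc_k>0$ and $0<\liminf_k\lambda_k\leq\limsup_k\lambda_k<2$, then \eqref{eq:GPPA} converges weakly to a point in $\zer A$.
\end{fact}

In this section and the next, $(x_k)$ is generated with constant parameters $\lambda\in\left]0,2\right[$ and $c>0$. Put
\begin{align*}
U:=\Id-\J_{cA},\qquad u_k:=Ux_k,\qquad r_k:=\norm{u_k},
\end{align*}
so that $x_{k+1}=x_k-\lambda u_k$. The operator $U$ vanishes exactly on $\zer A$ and is firmly nonexpansive \cite[Chapter~23]{BC2017}:
\begin{align}\label{eq:firm}
(\forall x,y\in\mathcal{H})\quad\innp{x-y,Ux-Uy}\geq\norm{Ux-Uy}^2.
\end{align}
We shall need to control the slack in \eqref{eq:firm} along the orbit, namely
\begin{align*}
s_{k,l}:=\innp{x_k-x_l,u_k-u_l}-\norm{u_k-u_l}^2\geq0.
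\end{align*}

\begin{lemma}\label{lem:residual}
The following hold.
\begin{enumerate}
\item $(r_k)$ is nonincreasing, and $\lambda(2-\lambda)\sum_{k\geq j}r_k^2\leq\dist^2(x_j,\zer A)$ for every $j\in\mathbb{N}$.
\item If $k<l\leq k+2$, then $s_{k,l}\leq C(r_k^2-r_l^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $z\in\zer A$, \eqref{eq:firm} gives $\norm{x_{k+1}-z}^2\leq\norm{x_k-z}^2-\lambda(2-\lambda)r_k^2$, which yields the bound on the sum. Next,
\begin{align}\label{eq:slack}
0\leq s_{k,k+1}=\tfrac{\lambda}{2}(r_k^2-r_{k+1}^2)-\big(1-\tfrac{\lambda}{2}\big)\norm{u_k-u_{k+1}}^2.
\end{align}
This proves the monotonicity of $(r_k)$ and the case $l=k+1$. Finally, $x_k-x_{k+2}=\lambda(u_k+u_{k+1})$, so
\begin{align*}
s_{k,k+2}&=\lambda(r_k^2-r_{k+2}^2)+\lambda\innp{u_{k+1}-u_{k+2},u_k-u_{k+2}}-\norm{u_k-u_{k+2}}^2\\
&\leq\lambda(r_k^2-r_{k+2}^2)+\tfrac{\lambda^2}{4}\norm{u_{k+1}-u_{k+2}}^2.
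\end{align*}
By \eqref{eq:slack}, the last term is at most $C(r_{k+1}^2-r_{k+2}^2)$.
\end{proof}

The next lemma bounds the length of an initial part of the orbit by standard arguments.

\begin{lemma}\label{lem:length}
Let $N\geq2$ be an integer.
\begin{enumerate}
\item $\sum_{k<N}r_k\leq Cd_0\sqrt{N}$.
\item If $A=\partial f$, then $\sum_{k<N}r_k\leq Cd_0\sqrt{\log N}$.
\item Suppose that $\bar{x}\in\zer A$, that $x_0\in B[\bar{x};\delta]$, and that
\begin{align}\label{eq:subreg}
(\forall x\in B[\bar{x};\delta])\quad\dist(x,\zer A)\leq\kappa\dist(0,Ax).
\end{align}
Then $\sum_{k\in\mathbb{N}}r_k\leq Cd_0(1+\kappa/c)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i): Combine Lemma~\ref{lem:residual}(i) with the Cauchy--Schwarz inequality.

(ii): Here $U=\nabla F$, where $F$ is the Moreau envelope of $cf$. Normalize $\min F=0$. For $z\in\zer A$, convexity gives
\begin{align*}
2\lambda F(x_k)\leq2\lambda\innp{u_k,x_k-z}=\norm{x_k-z}^2-\norm{x_{k+1}-z}^2+\lambda^2r_k^2.
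\end{align*}
Hence $\sum_kF(x_k)\leq Cd_0^2$. The descent lemma gives $\frac12\lambda(2-\lambda)\sum_{k\geq j}r_k^2\leq F(x_j)$. Summing over $j$, we obtain $\sum_k(k+1)r_k^2\leq Cd_0^2$, and the Cauchy--Schwarz inequality applies again.

(iii): The point $\J_{cA}x_j$ lies in $B[\bar{x};\delta]$, and $u_j/c\in A(\J_{cA}x_j)$. As in \cite[Lemma~2.19]{Ouyang2022}, this yields $\dist(x_j,\zer A)\leq(1+\kappa/c)r_j$. Put $R_j:=(\sum_{k\geq j}r_k^2)^{1/2}$. Then $R_j\leq C(1+\kappa/c)r_j$ by Lemma~\ref{lem:residual}(i), while $r_j^2\leq2R_j(R_j-R_{j+1})$. Thus $r_j\leq C(1+\kappa/c)(R_j-R_{j+1})$, and the sum telescopes.
\end{proof}

\section{Stability of the Limit under Uniformly Small Perturbations}\label{sec:upper}

\begin{definition}
Let $0<\eps\leq\eps_0:=(2-\lambda)/12$. A pair of sequences $((\lambda_k),(c_k))$ is an \emph{$\eps$-perturbation} of $(\lambda,c)$ if
\begin{align*}
(\forall k\in\mathbb{N})\quad\abs{\lambda_k/\lambda-1}\leq\eps\quad\text{and}\quad\abs{c_k/c-1}\leq\eps.
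\end{align*}
The two \emph{elementary} $\eps$-perturbations are the constant pairs $((1+\eps)\lambda,c)$ and $(\lambda,(1+\eps)c)$. We denote by $\Delta(\eps)$ the supremum of $\norm{L((\lambda_k),(c_k))-L(\lambda,c)}$ over all $\eps$-perturbations.
\end{definition}

Adding up the errors as in \eqref{eq:l1} bounds $\Delta(\eps)$ by a multiple of $\eps\sum_{k\in\mathbb{N}}r_k$, which may be infinite. We show that only the first $\lceil1/\eps\rceil$ terms matter. After that many steps, we compare the two orbits at equal accumulated step length instead of equal index.

\begin{theorem}\label{thm:upper}
Let $0<\eps\leq\eps_0$ and $N:=\lceil1/\eps\rceil$. Then
\begin{align*}
\Delta(\eps)\leq C\eps\Big(d_0+\sum_{k<N}r_k\Big).
\end{align*}
\end{theorem}

\begin{proof}
Normalize $c=1$, and let $(y_n)$ be generated from $y_0=x_0$ by an $\eps$-perturbation. Set
\begin{align*}
v_n:=(y_n-\J_{c_nA}y_n)/c_n,\qquad\hat{y}_n:=y_n+(1-c_n)v_n,\qquad h_n:=\lambda_nc_n=:\lambda(1+\delta_n).
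\end{align*}
Then $y_{n+1}=y_n-h_nv_n$. Since $v_n\in A(\hat{y}_n-v_n)$, we have $v_n=U\hat{y}_n$. Moreover, $\abs{\delta_n}\leq3\eps\leq\frac12$ and $2-h_n-2\eps\geq(2-\lambda)/3$.

We use the following observation twice. Suppose that $w,g,e\in\mathcal{H}$ and $\sigma,\beta\geq0$ satisfy
\begin{align}\label{eq:hyp}
\innp{w+e,g}\geq\norm{g}^2-\sigma\quad\text{and}\quad\norm{e}\leq\eps\norm{g}+\beta.
\end{align}
Expanding the square and maximizing over $\norm{g}$, we get
\begin{align}\label{eq:onestep}
\norm{w-h_ng}^2\leq\norm{w}^2+h_n\big(2\sigma+2\beta\norm{g}-(2-h_n-2\eps)\norm{g}^2\big)\leq\norm{w}^2+C\sigma+C\beta^2.
\end{align}

\emph{Step 1: equal indices.} By \eqref{eq:firm}, condition \eqref{eq:hyp} holds with $w=x_n-y_n$, $g=u_n-v_n$, $e=(c_n-1)v_n$, $\sigma=0$ and $\beta=\eps r_n$. Since $x_{n+1}-y_{n+1}=w-h_ng+\lambda\delta_nu_n$, we obtain
\begin{align}\label{eq:step1}
\norm{x_{n+1}-y_{n+1}}\leq\norm{x_n-y_n}+C\eps r_n.
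\end{align}
This inequality does not use $y_0=x_0$. Summing it gives $\norm{x_N-y_N}\leq C\eps\sum_{k<N}r_k$.

\emph{Step 2: equal times.} Let $X$ be the piecewise affine path with $X(k)=x_k$ for $k\in\mathbb{N}$. Put $t_N:=N$ and, for $n\geq N$,
\begin{align*}
t_{n+1}:=t_n+1+\delta_n,\qquad w_n:=X(t_n)-y_n.
\end{align*}
Fix $n\geq N$ and let $j:=\lfloor t_n\rfloor$. Let $\pi_k$ be the proportion of $[t_n,t_{n+1}]$ that lies in $[k,k+1]$. These weights sum to one and vanish unless $j\leq k\leq j+2$. Put $\tilde{x}:=\sum_k\pi_kx_k$ and $\tilde{u}:=\sum_k\pi_ku_k$. Then $X(t_{n+1})=X(t_n)-h_n\tilde{u}$, so
\begin{align*}
w_{n+1}=w_n-h_ng,\qquad\text{where }g:=\tilde{u}-v_n.
\end{align*}
Because $\int_t^{t+1}x_{\lfloor s\rfloor}\,ds=X(t)$ for all $t\geq0$, we also have
\begin{align}\label{eq:bary}
\norm{\tilde{x}-X(t_n)}=\frac{1}{1+\delta_n}\Big\lVert\int_{t_n+1}^{t_{n+1}}\big(x_{\lfloor s\rfloor}-X(t_n)\big)\,ds\Big\rVert\leq C\eps r_j.
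\end{align}
Now average \eqref{eq:firm} over the pairs $(x_k,\hat{y}_n)$. The covariance identity gives
\begin{align*}
0\leq\sum_k\pi_k\big(\innp{x_k-\hat{y}_n,u_k-v_n}-\norm{u_k-v_n}^2\big)
=\innp{\tilde{x}-\hat{y}_n,g}-\norm{g}^2+\sum_{k<l}\pi_k\pi_ls_{k,l}.
\end{align*}
By Lemma~\ref{lem:residual}(ii), \eqref{eq:bary} and $\norm{v_n}\leq\norm{g}+r_j$, condition \eqref{eq:hyp} holds with
\begin{align*}
w=w_n,\quad e=\tilde{x}-X(t_n)+(c_n-1)v_n,\quad\sigma=C(r_j^2-r_{j+2}^2),\quad\beta=C\eps r_j.
\end{align*}
Thus \eqref{eq:onestep} yields
\begin{align*}
\norm{w_{n+1}}^2\leq\norm{w_n}^2+C(r_j^2-r_{j+2}^2)+C\eps^2r_j^2.
\end{align*}
Since $t_{n+1}-t_n\geq\frac12$, each integer $j\geq N$ occurs for at most two values of $n$. Summing and using Lemma~\ref{lem:residual}(i), we conclude that
\begin{align*}
\sup_{n\geq N}\norm{w_n}^2\leq\norm{x_N-y_N}^2+Cr_N^2+C\eps^2d_0^2.
\end{align*}
Here $r_N\leq\eps\sum_{k<N}r_k$ because $(r_k)$ is nonincreasing. By Fact~\ref{fact:EB}, $(w_n)$ converges weakly to the difference of the two limits. Weak lower semicontinuity of the norm finishes the proof.
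\end{proof}

\begin{corollary}\label{cor:upper}
Let $0<\eps\leq\eps_0$.
\begin{enumerate}
\item $\Delta(\eps)\leq Cd_0\sqrt{\eps}$.
\item If $A=\partial f$, then $\Delta(\eps)\leq Cd_0\,\eps\sqrt{\log(1/\eps)}$.
\item Under the assumptions of Lemma~\ref{lem:length}\textup{(iii)}, $\Delta(\eps)\leq Cd_0(1+\kappa/c)\eps$.
\item $\sum_{n\geq1/\eps_0}\Delta(1/n)^2\leq Cd_0^2$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (i)--(iii), insert Lemma~\ref{lem:length} into Theorem~\ref{thm:upper}. For (iv), use Hardy's inequality $\sum_{n\geq1}(\frac1n\sum_{k<n}r_k)^2\leq4\sum_kr_k^2$ and Lemma~\ref{lem:residual}(i).
\end{proof}

The next two sections show that each of these four estimates is sharp.

\section{Lower Bounds for Maximally Monotone Operators}\label{sec:lower}

\subsection{Operators that record a planar orbit}

In all examples of this section, one variable spirals to the origin of the plane, and a second variable stores information about the points visited.

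\begin{lemma}\label{lem:model}
Let $\Xi$ be a measure space, and let $\varphi:\mathbb{C}\to L^2(\Xi)$ be $\gamma$-Lipschitz with nonnegative values. Let $\chi>0$ and $\omega\in\mathbb{C}$ satisfy $0<\chi\gamma^2\leq4\Rea\omega$. On $\mathcal{H}=\mathbb{C}\times L^2(\Xi)$, define
\begin{align*}
A(z,a):=\big(\omega z,\,-\chi(\varphi(z)-a)_+\big)\quad\text{and}\quad x_0:=(1,0).
\end{align*}
\begin{enumerate}
\item $A$ is maximally monotone and $(\abs{\omega}+\chi\gamma+\chi)$-Lipschitz, and $\zer A=\{(0,a):a\geq\varphi(0)\}$.
\item The iterates $(z_k,a_k)$ of \eqref{eq:GPPA} satisfy
\begin{align}\label{eq:model}
z_{k+1}=G(\lambda_k,c_k)z_k\quad\text{and}\quad a_{k+1}=a_k+\tau_k(\varphi(p_k)-a_k)_+,
\end{align}
where
\begin{align*}
G(\lambda,c):=\frac{1+(1-\lambda)c\omega}{1+c\omega},\qquad p_k:=\frac{z_k}{1+c_k\omega},\qquad\tau_k:=\frac{\lambda_kc_k\chi}{1+c_k\chi}.
\end{align*}
\item Let $L^2(\Xi)=\mathbb{R}$. If $\varphi(p_k)\geq\eta\geq0$ and $\tau_k\leq1$ for all $k$ in a finite set $I$, then
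\begin{align*}
\lim_{k\to\infty}a_k\geq\eta\Big(1-\exp\Big(-\sum_{k\in I}\tau_k\Big)\Big).
\end{align*}
\end{enumerate}
\end{lemma}

\begin{proof}
(i): For real numbers $s,s',a,a'$, there is $\theta\in[0,1]$ with $(s-a)_+-(s'-a')_+=\theta((s-s')-(a-a'))$. Hence
\begin{align*}
(a-a')\big((s-a)_+-(s'-a')_+\big)\leq\tfrac14(s-s')^2.
\end{align*}
Integrating over $\Xi$, we get $\innp{x-x',Ax-Ax'}\geq(\Rea\omega-\chi\gamma^2/4)\abs{z-z'}^2\geq0$ for $x=(z,a)$ and $x'=(z',a')$. The Lipschitz bound and the formula for $\zer A$ are immediate. A continuous monotone operator defined on all of $\mathcal{H}$ is maximally monotone.

(ii): Direct substitution shows that $\J_{cA}(z,a)=\big(p,\,a+\frac{c\chi}{1+c\chi}(\varphi(p)-a)_+\big)$ with $p=z/(1+c\omega)$.

(iii): The sequence $(a_k)$ is nondecreasing, and $(\eta-a_{k+1})_+\leq(1-\tau_k)(\eta-a_k)_+$ for $k\in I$.
\end{proof}

Let $\mathcal{P}\subseteq\left]0,2\right[\times\left]0,\infty\right[$ be a product of two nondegenerate compact intervals. We call two points of $\mathcal{P}$ \emph{$t$-neighbors} if they agree in one coordinate and differ by $t>0$ in the other. Primes refer to the parameters $(\lambda',c')$.

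\begin{lemma}\label{lem:spiral}
In Lemma~\ref{lem:model}, let the parameters be constant and belong to $\mathcal{P}$, and let $\abs{\omega}$ be small. With implied constants depending only on $\mathcal{P}$, the following hold.
\begin{enumerate}
\item $p_k=p_0\mathrm{e}^{k\mu}$, where $\mu:=\log G(\lambda,c)=-\lambda c\omega+\frac12\lambda(2-\lambda)c^2\omega^2+O(\abs{\omega}^3)$.
\item If $(\lambda,c)$ and $(\lambda',c')$ are $t$-neighbors and $k\geq1$, then
\begin{align*}
p_k'/p_k=\exp\Big(-k\omega(\lambda'c'-\lambda c)\big(1+O(\abs{\omega}+1/k)\big)\Big).
\end{align*}
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) is Taylor's formula. For (ii), integrate the appropriate one of the derivatives
\begin{align*}
\partial_\lambda\mu=\frac{-c\omega}{1+(1-\lambda)c\omega},\qquad
\partial_c\mu=\frac{-\lambda\omega}{(1+(1-\lambda)c\omega)(1+c\omega)},
\end{align*}
and note that $\log(p_0'/p_0)=O(\abs{\omega}t)$ and $\abs{\lambda'c'-\lambda c}\asymp t$.
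\end{proof}

\subsection{Examples in dimension three}

In the first example, the reference spiral visits only finitely many rays, and the perturbed spiral drifts away from them.

\begin{theorem}\label{thm:R3}
For every $\lambda\in\left]0,2\right[$ there are $b>0$ and $n_0\geq1$ with the following property. If $\kappa\geq n_0$ and $0<\eps\leq1/(2n_0^2)$, then there exist a maximally monotone operator on $\mathbb{R}^3$, satisfying the inequality in \eqref{eq:subreg} on the whole space, and a point $x_0$ with $d_0=1$, such that
\begin{align*}
\norm{L(\lambda',c')-L(\lambda,1)}\geq b\min\{\kappa\eps,\sqrt{\eps}\}
\end{align*}
for both elementary $\eps$-perturbations $(\lambda',c')$ of $(\lambda,1)$.
\end{theorem}

\begin{proof}
Let $n_0$ be a large integer and $n:=\lfloor\min\{\kappa,(2\eps)^{-1/2}\}\rfloor\geq n_0$. For a constant $D>0$, put
\begin{align*}
\mu:=-\frac{2\pi i}{n}-\frac{D}{n^2}\quad\text{and}\quad\omega:=\frac{1-\mathrm{e}^{\mu}}{\lambda-1+\mathrm{e}^{\mu}},
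\end{align*}
so that $G(\lambda,1)=\mathrm{e}^\mu$. For large $n\geq D$ we have $\omega=-\mu/\lambda+O(n^{-2})$, with a constant independent of $D$. We may therefore fix $D$ and then $n_0$ so that
\begin{align*}
\Rea\omega\asymp n^{-2}\quad\text{and}\quad\omega=\frac{2\pi i}{\lambda n}\big(1+O(1/n)\big).
\end{align*}
Let $E$ be the union of the $n$ closed rays from $0$ through the points $\mathrm{e}^{2\pi ij/n}/(1+\omega)$. Apply Lemma~\ref{lem:model} with $L^2(\Xi)=\mathbb{R}$, $\varphi=\dist(\cdot,E)$ and $\chi=\Rea\omega$. Then $d_0=1$. For the parameters $(\lambda,1)$, every $p_k$ lies in $E$, so $a_k\equiv0$.

Let $n^2/2\leq k\leq n^2$. Then $\abs{p_k}\asymp1$, and Lemma~\ref{lem:spiral}(ii) gives
\begin{align*}
p_k'/p_k=\exp\Big(-\frac{2\pi i}{n}\,k\eps\,\big(1+O(1/n)\big)\Big).
\end{align*}
Since $n^2\eps\leq\frac12$, we have $\abs{p_k'}\asymp1$, and the angle between $p_k$ and $p_k'$ is $2\pi\theta_k/n$ with $n^2\eps/3\leq\theta_k\leq2/3$. It follows that $\varphi(p_k')\geq bn\eps$. As $\tau_k'\asymp n^{-2}$, Lemma~\ref{lem:model}(iii) yields $\lim_ka_k'\geq bn\eps$. This is the required bound.

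Finally, add to $A$ the normal cone operator of $\mathbb{C}\times\left[0,\infty\right[$. The sum is maximally monotone and has the same zeros. It also has the same orbits from $x_0$, because all resolvent values above lie in this half-space. On its domain, $\dist((z,a),\zer A)=\abs{z}$, and the first component of every value is $\omega z$. So \eqref{eq:subreg} holds everywhere, since $1/\abs{\omega}\leq n\leq\kappa$.
\end{proof}

The same operators show that no estimate like Corollary~\ref{cor:upper}(i) holds uniformly over all relaxation sequences.

\begin{theorem}\label{thm:l1}
There is an absolute constant $b>0$ with the following property. Let $(c_k)$ be a sequence in $[\frac12,2]$ that converges to $1$. Then there exist a maximally monotone operator on $\mathbb{R}^3$, a point $x_0$ with $d_0=1$, and a sequence $(\lambda_k)$ in $\left]0,2\right]$ that is eventually equal to $1$, such that
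\begin{align*}
\norm{L((\lambda_k),(c_k))-L((\lambda_k),1)}\geq b\min\Big\{1,\sum_{k\in\mathbb{N}}\abs{c_k-1}\Big\}.
\end{align*}
\end{theorem}

\begin{proof}
All constants in this proof are absolute. Denote the minimum on the right by $S$, and assume $S>0$. On $[\frac12,2]$, the function $\vartheta(c):=2\arctan c-\pi/2$ has the sign of $c-1$ and satisfies $\frac25\abs{c-1}\leq\abs{\vartheta(c)}\leq0.65$. By adding terms of one suitable sign until their sum first reaches $S/10$ in absolute value, we find a finite set $I_0\subseteq\mathbb{N}$ such that
\begin{align*}
\Theta:=\sum_{k\in I_0}\vartheta(c_k)\quad\text{satisfies}\quad S/10\leq\abs{\Theta}\leq\pi/4.
\end{align*}
Let $n$ be large. Since $c_k\to1$, there is a set $I_1$ of $n$ indices, all greater than $\max I_0$, with $\sum_{k\in I_1}\abs{c_k-1}\leq\abs{\Theta}/8$. Put $\lambda_k:=2$ on $I_0\cup I_1$ and $\lambda_k:=1$ for $k>\max I_1$. For the moment, put $\lambda_k:=0$ at the remaining indices.

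Let $\rho:=1-1/n$ and $\omega:=(1+i\rho)/(1-i\rho)$. Then $\abs{\omega}=1$, $\Rea\omega\asymp1/n$, $G(2,1)=-i\rho$, and $\omega\to i$ as $n\to\infty$. Apply Lemma~\ref{lem:model} with $\chi=\Rea\omega$ and $\varphi=\dist(\cdot,E)$, where $E$ consists of the four closed rays from $0$ through $i^j/(1+\omega)$.

On the reference orbit, $p_k\in E$ for $k\leq\max I_1$. Afterwards $\abs{z_k}$ is divided by $\abs{1+\omega}\geq\sqrt2$ at each step. Since $\varphi(p)\leq\abs{p}$, we get $\lim_ka_k\leq C/n$.

On the perturbed orbit, the ratio $z_k'/z_k$ just after the last index of $I_0$ tends to $\mathrm{e}^{-i\Theta}$ as $n\to\infty$. For large $n$, the logarithmic derivatives of $G(2,c)$ and $1+c\omega$ in $c\in[\frac12,2]$ have modulus at most $2$. Consequently, for large $n$ and all $k\in I_1$,
\begin{align*}
p_k'/p_k=\exp(-i\Theta+\eta_k)\text{ with }\abs{\eta_k}\leq\abs{\Theta}/2,\qquad\abs{p_k}\geq\tfrac12\rho^{\abs{I_0}+n}\geq\tfrac16.
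\end{align*}
Thus $p_k'$ makes an angle of at least $\abs{\Theta}/2$ with every ray of $E$, and $\varphi(p_k')\geq bS$. As $\tau_k'\asymp1/n$ on $I_1$, Lemma~\ref{lem:model}(iii) gives $\lim_ka_k'\geq bS$. For large $n$, the two limits are at least $bS/2$ apart.

It remains to replace the finitely many zero values of $\lambda_k$ by small positive ones. The iterate with index $1+\max I_1$ depends continuously on these values, and each limit is a nonexpansive function of that iterate. So the estimate persists with a smaller constant.
\end{proof}

\subsection{One operator that is unstable at every parameter}

The operator in Theorem~\ref{thm:R3} is tuned to a single value of $\lambda$. In infinite dimensions no tuning is needed, because the second variable can keep a separate trace of each visited point. The accumulation of one orthogonal displacement per step is familiar from the lower bounds of Bassily, Feldman, Guzm\'an and Talwar \cite{BFGT2020} for the subgradient method, whose steps need not be nonexpansive.

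\begin{proposition}\label{prop:trace}
There are $b_0\in\left]0,1\right]$ and $n_0$, depending only on $\mathcal{P}$, with the following property. For every integer $n\geq n_0$ there is a $3$-Lipschitz monotone operator $A_n$ on $\mathbb{C}\times L^2(\mathbb{C})$, with a zero of norm at most $1$, such that the limits from $x_0=(1,0)$ satisfy
\begin{align*}
\norm{L(\lambda',c')-L(\lambda,c)}\geq b_0nt
\end{align*}
for all $t$-neighbors $(\lambda,c),(\lambda',c')\in\mathcal{P}$ with $t\leq b_0/n^2$.
\end{proposition}

\begin{proof}
Constants in this proof depend only on $\mathcal{P}$, and $n$ is large. Take $\omega:=i/n+1/n^2$. The points $p_k$ do not depend on $\varphi$ or $\chi$, so we study them first. By Lemma~\ref{lem:spiral}(i), $\abs{\mu}\asymp1/n$ and $-\Rea\mu\asymp1/n^2$. In particular, $\abs{p_k}\asymp1$ for $k\leq n^2$.

Let $j\geq1$. If $j\abs{\mu}\leq1$, then $\abs{1-\mathrm{e}^{j\mu}}\geq j\abs{\mu}/4\geq b/n$. Otherwise, $\abs{1-\mathrm{e}^{j\mu}}\geq1-\exp(\Rea\mu/\abs{\mu})\geq b/n$. Hence there is $\rho\asymp1/n$, with $\rho\leq1$, such that for all parameters in $\mathcal{P}$,
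\begin{align}\label{eq:separated}
(\forall k\leq n^2)(\forall l\in\mathbb{N}\smallsetminus\{k\})\quad\abs{p_k-p_l}\geq4\rho.
\end{align}
Let $I:=\{k\in\mathbb{N}:n^2/2\leq k\leq n^2\}$. If $b_0$ is small enough, Lemma~\ref{lem:spiral}(ii) shows that $t$-neighbors with $t\leq b_0/n^2$ satisfy
\begin{align}\label{eq:drift}
(\forall k\in I)\quad bnt\leq\abs{p_k'-p_k}\leq Cnt\leq\rho.
\end{align}

Define $\psi(\zeta):=(1-\abs{\zeta})_+$ for $\zeta\in\mathbb{C}$, so that $0<\norm{\psi}<1$ in $L^2(\mathbb{C})$. Since $\psi$ is $1$-Lipschitz and supported in the unit disc, $\norm{\psi-\psi(\cdot-s)}\leq\sqrt{2\pi}\abs{s}$ for all $s\in\mathbb{C}$. If $0<\abs{s}\leq1$ and $M:=\lceil2/\abs{s}\rceil\leq3/\abs{s}$, then
\begin{align*}
\sqrt2\norm{\psi}=\norm{\psi-\psi(\cdot-Ms)}\leq M\norm{\psi-\psi(\cdot-s)}.
\end{align*}
Put $\varphi(p):=n^{-1}\psi((\cdot-p)/\rho)$. By scaling, $\varphi$ is $(\sqrt{2\pi}/n)$-Lipschitz, $\norm{\varphi(p)}\leq\rho/n$, and
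\begin{align}\label{eq:bump}
\abs{p-p'}\leq\rho\quad\Rightarrow\quad\norm{\varphi(p)-\varphi(p')}\geq b\abs{p-p'}/n.
\end{align}
Let $A_n$ be the operator of Lemma~\ref{lem:model} with this $\varphi$ and $\chi=\frac12$. It is $3$-Lipschitz and vanishes at $(0,\varphi(0))$.

For $k\in I$, let $D_k$ be the open disc with center $p_k$ and radius $2\rho$. These discs are pairwise disjoint by \eqref{eq:separated}. By \eqref{eq:drift}, both $\varphi(p_k)$ and $\varphi(p_k')$ vanish outside $D_k$. For $l\neq k$, both $p_l$ and $p_l'$ are at distance at least $3\rho$ from $p_k$, so $\varphi(p_l)$ and $\varphi(p_l')$ vanish on $D_k$. Thus \eqref{eq:model} changes the restrictions of $a_j$ and $a_j'$ to $D_k$ only at step $k$. From then on they equal $\tau\varphi(p_k)$ and $\tau'\varphi(p_k')$, where $\tau$ and $\tau'$ are the constant values of $\tau_j$ and $\tau_j'$.

We have $\tau\geq b$ and $\abs{\tau-\tau'}\leq Ct$. So \eqref{eq:drift} and \eqref{eq:bump} give
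\begin{align*}
\norm{L(\lambda',c')-L(\lambda,c)}^2\geq\sum_{k\in I}\norm{\tau\varphi(p_k)-\tau'\varphi(p_k')}^2\geq\frac{n^2}{2}\Big(bt-\frac{Ct}{n^2}\Big)^2.
\end{align*}
The claim follows after enlarging $n_0$ and decreasing $b_0$.
\end{proof}

\begin{theorem}\label{thm:exact}
Let $\Phi:\left]0,1\right]\to\left[0,\infty\right[$ be nondecreasing. The following are equivalent.
\begin{enumerate}
\item $\sum_{n\geq1}\Phi(1/n)^2<\infty$.
\item There exist $\mathcal{H}$, $A$, $x_0$ and $t_*\in\left]0,1\right]$ such that
\begin{align*}
\norm{L(\lambda',c')-L(\lambda,c)}\geq\Phi(t)
\end{align*}
for all $t$-neighbors $(\lambda,c),(\lambda',c')\in\mathcal{P}$ with $t\leq t_*$.
\end{enumerate}
If they hold, one can take $\mathcal{H}=\ell^2$ and $A$ single-valued and Lipschitz continuous.
\end{theorem}

\begin{proof}
(ii)$\Rightarrow$(i): Fix an interior point $(\lambda,c)$ of $\mathcal{P}$ and an integer $q\geq1/\lambda$. For large $n$, we have $\Phi(1/(qn))\leq\Phi(\lambda/n)\leq\Delta(1/n)$. By Corollary~\ref{cor:upper}(iv), $\sum_n\Phi(1/(qn))^2<\infty$. This implies (i), because $\Phi$ is monotone.

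(i)$\Rightarrow$(ii): Take $b_0$, $n_0$ and $A_n$ from Proposition~\ref{prop:trace}, and choose $j_0$ with $2^{j_0}\geq n_0$. For $j\geq j_0$, put
\begin{align*}
t_j:=b_04^{-j}\quad\text{and}\quad\alpha_j:=4b_0^{-2}\,2^j\Phi(t_j)+2^{-j}.
\end{align*}
By (i) and Cauchy's condensation test, $\sum_j\alpha_j^2<\infty$. Let $\mathcal{H}$ be the Hilbert sum of copies of $\mathbb{C}\times L^2(\mathbb{C})$ indexed by $j\geq j_0$, which is isometric to $\ell^2$. Define
\begin{align*}
A\big((\xi_j)_j\big):=\big(\alpha_jA_{2^j}(\xi_j/\alpha_j)\big)_j\quad\text{and}\quad x_0:=\big(\alpha_j(1,0)\big)_j.
\end{align*}
The $j$th component is monotone and $3$-Lipschitz, and has a zero of norm at most $\alpha_j$. Hence $A$ maps $\mathcal{H}$ to itself, is maximally monotone and Lipschitz, and has a zero.

The iteration acts componentwise, so the $j$th component of the limit is $\alpha_j$ times the limit for $A_{2^j}$. If $t_{j+1}<t\leq t_j$, this component alone gives
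\begin{align*}
\norm{L(\lambda',c')-L(\lambda,c)}\geq\alpha_jb_02^jt_{j+1}\geq\Phi(t_j)\geq\Phi(t).
\end{align*}
Thus (ii) holds with $t_*=t_{j_0}$.
\end{proof}

\begin{corollary}\label{cor:dimension}
Let $\Lambda\subseteq\left]0,1\right[$ be a nondegenerate compact interval. For a nonexpansive $T:\mathcal{H}\to\mathcal{H}$ with a fixed point and for $\theta\in\Lambda$, let $\Gamma(\theta)$ be the weak limit of $x_{k+1}=(1-\theta)x_k+\theta Tx_k$.
\begin{enumerate}
\item $\Gamma$ is H\"older continuous with exponent $\frac12$, and $\Gamma(\Lambda)$ has Hausdorff dimension at most two.
\item For some $T$ and $x_0$ in $\ell^2$, the curve $\Gamma$ is at no point H\"older continuous with an exponent greater than $\frac12$, and the image of every nondegenerate subinterval has Hausdorff dimension two. In particular, $\Gamma$ is nowhere differentiable.
\end{enumerate}
The same assertions hold for the proximal point limit $c\mapsto L(1,c)$ on a nondegenerate compact interval in $\left]0,\infty\right[$.
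\end{corollary}

\begin{proof}
With $T=2\J_A-\Id$, we have $\Gamma(\theta)=L(2\theta,1)$. A map that is H\"older continuous with exponent $s>0$ multiplies Hausdorff dimension by at most $1/s$. So (i) follows from Corollary~\ref{cor:upper}(i).

For (ii), apply Theorem~\ref{thm:exact} with $\Phi(t)=\sqrt{t}/\log(\mathrm{e}/t)$. The resulting lower bound excludes every pointwise exponent greater than $\frac12$. It also shows that, on short intervals, $\Gamma$ is injective and its inverse is H\"older continuous with every exponent $s<2$. The image of such an interval therefore has dimension at least $s$. The argument for $L(1,c)$ is identical.
\end{proof}

\section{A Lower Bound for Convex Minimization}\label{sec:convex}

We start from a quadratic with geometrically decaying eigenvalues. Such quadratics are known to have long descent paths \cite{GBR2021}, but their limits do not depend on the parameters. We modify the function near each iterate so that the difference between two orbits turns with the direction of motion, and finally turns into the set of minimizers. The modified function is recovered from prescribed values and subgradients by convex interpolation, as in \cite{THG2017}.

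\begin{theorem}\label{thm:convex}
For every $\lambda\in\left]0,2\right[$ there are $b,\eps_1>0$ with the following property. Let $0<\eps\leq\eps_1$, and let $(\lambda',c')$ be either elementary $\eps$-perturbation of $(\lambda,1)$. Put $m:=\lfloor\log_{16}(1/\eps)\rfloor$. Then there exist a convex Lipschitz function $f:\mathbb{R}^{m+1}\to\mathbb{R}$ and a point $x_0$ such that, for $A=\partial f$, we have $d_0\leq1$ and
\begin{align*}
\norm{L(\lambda',c')-L(\lambda,1)}\geq b\,\eps\sqrt{\log(1/\eps)}.
\end{align*}
\end{theorem}

\begin{proof}
Put $h:=\lambda'c'=\lambda(1+\eps)$ and $M:=2/\lambda$. Let $N_0$ be the smallest even integer with $N_0\geq5M$, and set $N_j:=2^jN_0$ and $K:=N_m$. Let $e_0,\ldots,e_m$ be the standard basis of $\mathbb{R}^{m+1}$.

\emph{Step 1: the reference orbit.} Put $\sigma_j:=1/(\lambda N_j)\leq2^{-j}/10$ for $j<m$, and $\sigma_m:=0$. Let $Q$ be the diagonal matrix with entries $\sigma_j/(1-\sigma_j)$, and let $f_0(x):=\frac12\innp{x,Qx}$. The orbit for $Q=\nabla f_0$ with parameters $(\lambda,1)$, started at $x_0:=m^{-1/2}\sum_{j<m}e_j$, and its residuals are
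\begin{align*}
x_k=m^{-1/2}\sum_{j<m}(1-1/N_j)^ke_j,\qquad u_k=m^{-1/2}\sum_{j<m}\sigma_j(1-1/N_j)^ke_j.
\end{align*}
With $p_k:=x_k-u_k$, we have $u_k=Qp_k$. All coordinates of these vectors decrease to zero. Bounding Euclidean norms by $\ell^1$ norms, we get
\begin{align}\label{eq:sums}
\lambda\sum_k\norm{u_k}\leq\sqrt{m}\quad\text{and}\quad\norm{u_0}+\sum_k\norm{u_k-u_{k+1}}\leq1.
\end{align}

\emph{Step 2: a slowly turning direction.} Let $\nu_k:=e_0$ for $k\leq N_0$. For $j<m$ and $N_j\leq k\leq N_{j+1}$, let
\begin{align*}
\nu_k:=\cos\Big(\frac{\pi(k-N_j)}{2N_j}\Big)e_j+\sin\Big(\frac{\pi(k-N_j)}{2N_j}\Big)e_{j+1}.
\end{align*}
The numbers $\phi_k:=\norm{\nu_{k+1}-\nu_k}$, for $k<K$, satisfy $M\phi_k\leq1$ and $M\sum_k\phi_k^2\leq M\pi^2/(2N_0)\leq1$. Define $\beta_k$ by $\beta_K=1$ and $\beta_{k+1}=(1+M\phi_k^2)\beta_k$, so that $1/\mathrm{e}\leq\beta_k\leq1$. Put $\zeta_k:=\beta_k\nu_k$ and $\xi_k:=\zeta_{k+1}-\zeta_k$. Then $\zeta_K=e_m$, and
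\begin{align*}
M\norm{\xi_k}^2=M\beta_k\phi_k^2(M^2\phi_k^2\beta_k+\beta_{k+1})\leq M\beta_k\phi_k^2(\beta_k+\beta_{k+1})=\beta_{k+1}^2-\beta_k^2\leq2\innp{\zeta_{k+1},\xi_k}.
\end{align*}
Let $H_k:=\xi_k\xi_k^{\mathsf{T}}/\innp{\zeta_{k+1},\xi_k}$, with $H_k:=0$ if $\xi_k=0$. These symmetric matrices satisfy
\begin{align}\label{eq:H}
0\preceq H_k\preceq\lambda\Id\quad\text{and}\quad(\Id-H_k)\zeta_{k+1}=\zeta_k.
\end{align}
All coordinates of $u_k$ and $\zeta_k$ are nonnegative. For $j<m$ and $N_j\leq k<3N_j/2$, we have $\innp{\zeta_{k+1},e_j}\geq1/(\mathrm{e}\sqrt2)\geq\frac14$ and $\lambda\innp{u_k,e_j}\geq1/(8N_j\sqrt{m})$. Therefore
\begin{align}\label{eq:gain}
\lambda\sum_{k<K}\innp{u_k,\zeta_{k+1}}\geq\frac{\sqrt{m}}{64}.
\end{align}

\emph{Step 3: the perturbed orbit.} Starting from $y_0:=x_0$, define
\begin{align*}
w_k:=y_k-x_k-(c'-1)u_k,\qquad q_k:=y_k-c'v_k,\qquad y_{k+1}:=y_k-hv_k,
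\end{align*}
where $v_k:=u_k+H_kw_k/h$ for $k<K$, and $v_k:=Q\J_{c'Q}y_k$ for $k\geq K$. For $k<K$ we have $q_k-p_k=(\Id-H_k/\lambda')w_k$. Since $\lambda'\geq\lambda$, \eqref{eq:H} implies
\begin{align}\label{eq:sameindex}
(\forall k<K)\quad\innp{q_k-p_k,v_k-u_k}\geq0.
\end{align}
Moreover, $w_0=-(c'-1)u_0$ and
\begin{align}\label{eq:w}
(\forall k<K)\quad w_{k+1}=(\Id-H_k)w_k-\lambda\eps u_k+(c'-1)(u_k-u_{k+1}).
\end{align}
Take the inner product of \eqref{eq:w} with $\zeta_{k+1}$ and sum over $k<K$. Using \eqref{eq:sums}, \eqref{eq:H} and \eqref{eq:gain}, we find
\begin{align}\label{eq:final}
\innp{y_K,e_m}=\innp{w_K,\zeta_K}\leq-\eps\big(\sqrt{m}/64-1\big).
\end{align}
From index $K$ on, $(y_k)$ is an orbit for $Q$ with parameters $(\lambda',c')$, and $v_k=Qq_k$. Hence $y_k\to\innp{y_K,e_m}e_m$, whereas $x_k\to0$.

The two orbits stay close. Since $\norm{\Id-H_k}\leq1$, \eqref{eq:w} and \eqref{eq:sums} give $\norm{w_k}\leq C\eps\sqrt{m}$ for $k\leq K$. For $k\geq K$, apply \eqref{eq:step1} and \eqref{eq:resolvent} to $Q$, and use \eqref{eq:sums} again. We obtain
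\begin{align}\label{eq:close}
(\forall k\in\mathbb{N})\quad\norm{q_k-p_k}+\norm{v_k-u_k}\leq C\eps\sqrt{m}.
\end{align}
In particular, for small $\eps$ the vectors $p_k,q_k,u_k,v_k$ all have norm at most $2$.

\emph{Step 4: one convex function for both orbits.} Define the affine functions
\begin{align*}
g_k(x):=f_0(p_k)+\innp{u_k,x-p_k},\qquad
g_k'(x):=\innp{v_k,x-q_k}+\begin{cases}g_k(q_k),&k<K,\\f_0(q_k),&k\geq K,\end{cases}
\end{align*}
and put $f:=\sup_k\max\{g_k,g_k'\}$. This function is finite, convex and $2$-Lipschitz. We claim that for all $k,l\in\mathbb{N}$,
\begin{align}\label{eq:interp}
\max\{g_l(p_k),g_l'(p_k)\}\leq g_k(p_k)\quad\text{and}\quad\max\{g_l(q_k),g_l'(q_k)\}\leq g_k'(q_k).
\end{align}

If $k,l\geq K$, then \eqref{eq:interp} holds because all functions involved are tangent to $f_0$. If $k=l<K$, then $g_k(q_k)=g_k'(q_k)$, and $g_k(p_k)-g_k'(p_k)=\innp{q_k-p_k,v_k-u_k}\geq0$ by \eqref{eq:sameindex}.

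In the remaining case, $k\neq l$ and $j:=\min\{k,l\}<K=2N_{m-1}$. Keeping only the coordinate along $e_{m-1}$, we get
\begin{align*}
g_k(p_k)-g_l(p_k)=f_0(p_k-p_l)\geq\tfrac12\sigma_{m-1}\innp{p_j-p_{j+1},e_{m-1}}^2\geq\frac{b}{mK^3}.
\end{align*}
By \eqref{eq:close}, the number $g_k'(q_k)$ is within $C\eps\sqrt{m}$ of $g_k(p_k)$. Likewise, each of $g_l'(p_k)$, $g_l(q_k)$ and $g_l'(q_k)$ is within $C\eps\sqrt{m}$ of $g_l(p_k)$. So \eqref{eq:interp} holds once $\eps m^{3/2}K^3$ is small enough. This is the case for small $\eps$, because $\eps m^{3/2}K^3\leq N_0^3m^{3/2}2^{-m}$.

By \eqref{eq:interp}, $u_k\in\partial f(p_k)$ and $v_k\in\partial f(q_k)$. Thus $(x_k)$ and $(y_k)$ are the orbits of \eqref{eq:GPPA} for $A=\partial f$ with parameters $(\lambda,1)$ and $(\lambda',c')$. Since $(p_k,u_k)\to(0,0)$, we have $0\in\zer A$, and so $d_0\leq\norm{x_0}=1$. The theorem now follows from \eqref{eq:final}.
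\end{proof}

\begin{remark}
Taking $c'=1$ shows that the minimizer selected by gradient descent, on convex functions with a $1$-Lipschitz gradient, obeys no dimension-free Lipschitz bound in the step size near any $\lambda\in\left]0,2\right[$. Taking $\lambda=\lambda'=1$ gives the same conclusion for the proximal point algorithm. In both cases, Corollary~\ref{cor:upper}(ii) shows that the factor $\sqrt{\log(1/\eps)}$ is the entire loss.
\end{remark}

\section{Conclusion and Future Work}\label{sec:conclusion}

The estimate \eqref{eq:l1}, which underlies \cite[Theorem~5.7]{Ouyang2022}, is optimal as a bound over all relaxation sequences. Near constant parameters with $0<\lambda<2$, uniform smallness of the perturbation is enough for the stability of the limit. The sharp worst-case modulus is then $\sqrt{\eps}$ for monotone inclusions and $\eps\sqrt{\log(1/\eps)}$ for convex minimization.

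Three questions remain open here. First, we do not know whether the bound $\sqrt{\eps}$ holds around every nonconstant reference sequence in a compact subset of $\left]0,2\right[\times\left]0,\infty\right[$. Second, the example in Corollary~\ref{cor:dimension} is infinite-dimensional, and a better exponent may hold at almost every parameter in finite dimensions. Third, we do not know whether the limit of gradient descent on a smooth convex function can be nowhere differentiable in the step size.

\end{document}
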